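# THE TWO HALVES OF SUBSTITUTABILITY AS MAXIMAL DOMAINS FOR STABLE MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract** When preferences have ties, substitutability splits into two independent properties, (SC¹) and (SC²). We ask what each of them guarantees in a two-sided market. Let $\mathcal S^i$ be the class of set functions whose optimal choices can be thinned out so as to satisfy (SC$^i$). We show that $\mathcal S^1$ on either side together with $\mathcal S^2$ on the other is a maximal domain for the existence of stable matchings. If no two optimal sets are nested, these two domains give a complete classification: a domain containing all strict unit-demand preferences and one particular substitutable function on three elements guarantees a stable matching if and only if it lies in one of them, and otherwise deciding existence is NP-hard. With nested ties the classification fails. We give a domain lying in neither, in which stable matchings exist by a topological fixed point theorem and are PPAD-hard to find.

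**Keywords:** Game theory, stable matching, substitutability, discrete optimization

## 1. Introduction

Substitutability is the standard condition for the existence of stable matchings (Roth [15]). For agents with several optimal choices, Sotomayor [17] formulated it as a pair of requirements. Farooq and Tamura [9] studied them as properties (SC¹) and (SC²) of a cost function and showed that neither implies the other. They also showed that the difference disappears when all linear perturbations are considered, since each property then characterizes M$^\natural$-convex set functions (see [8] for integer vectors). This paper asks what the difference means for stable matchings when no perturbation is made.

Throughout, a *function* is a map $f:2^V\to\mathbf R\cup\{+\infty\}$ with $V$ finite and $f(\emptyset)$ finite. We put
$$C_f(Z)=\arg\min\{f(X)\mid X\subseteq Z\}\qquad(Z\subseteq V).$$
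A *selection* of $f$ is a map $D$ with $\emptyset\ne D(Z)\subseteq C_f(Z)$ for all $Z$. It need not be single-valued. The two properties are the following.

**(SC¹)** For any $Z_1\supseteq Z_2$ and $X_1\in D(Z_1)$, some $X_2\in D(Z_2)$ has $Z_2\cap X_1\subseteq X_2$.

**(SC²)** For any $Z_1\supseteq Z_2$ and $X_2\in D(Z_2)$, some $X_1\in D(Z_1)$ has $Z_2\cap X_1\subseteq X_2$.

Under (SC¹), an agent whose options shrink never has to withdraw an offer. Under (SC²), an agent whose options grow never has to recall a rejected one. We say that $f$ satisfies (SC$^i$) if $C_f$ does, and we denote by $\mathcal S^i$ the class of functions having a selection that satisfies (SC$^i$). We say that $f$ has *no nested ties* if every $C_f(Z)$ is an antichain under inclusion.

For strict preferences the two properties coincide, and maximal domain theorems are known (Hatfield and Kojima [13], Hatfield and Kominers [14], and, for pairwise stability, Guiñazú et al. [12]). For preferences with ties, Sotomayor [17] and Che, Kim and Kojima [3] proved existence under both properties together. Bando, Imamura and Kawase [1] studied the stronger condition of path independence. To our knowledge, no maximal domain has been determined for the two properties taken separately.

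Our results concern domains that contain all strict unit-demand preferences and allow firms to have the function of [9, Example 3.3]. Stability excludes deviations by one agent together with any number of partners, as is usual in many-to-one markets. We prove the following.

1. Firms in $\mathcal S^1$ with workers in $\mathcal S^2$, and firms in $\mathcal S^2$ with workers in $\mathcal S^1$, are maximal domains. Membership in $\mathcal S^i$ is characterized by compatibility with a single function on four elements (Theorem 3.1).
2. Without nested ties, every domain that guarantees stability lies in one of these two. On every other domain without nested ties, deciding existence is NP-hard (Theorem 3.2).
3. With nested ties there is a third maximal domain, and finding a stable matching in it is PPAD-hard (Theorem 4.1).

Our main contribution is the second result. Existence in the first is the familiar one-sided monotone iteration [3, 16]. Viewing matchings as states of circuits goes back to Subramanian [18]. The new step is to combine an arbitrary obstruction to (SC¹) with an arbitrary obstruction to (SC²) by means of a hat guessing game.

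## 2. Stable Matchings

This section fixes the model and collects the known results that we use.

A *market* is a finite simple bipartite graph between *firms* and *workers*, with edge set $E$. Each agent $k$ has a function $f_k$ on its set $E_k$ of incident edges. We write $C_k=C_{f_k}$ and $X_k=X\cap E_k$. A *matching* is a set $X\subseteq E$, whose edges are called *signed*. An edge $e=kl$ is *offered* to $k$ if $e\in X$ or $X_l\notin C_l(X_l\cup\{e\})$. Let $Z_k(X)$ be the set of edges offered to $k$. The matching $X$ is *stable* if
$$X_k\in C_k(Z_k(X))\quad\text{for every agent }k.$$

We call $X$ *supported* if there are sets $Z_k\subseteq E_k$ covering $E$ with $X_k\in C_k(Z_k)$ for all $k$. This is the form of stability used by Eguchi and Fujishige [6]. A supported matching is stable. Indeed, an unsigned edge $kl$ offered to $k$ cannot lie in $Z_l$, so $X_k\subseteq Z_k(X)\subseteq Z_k$. All our existence proofs produce supported matchings, so the results hold for both notions.

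The *list* $(v_1,\dots,v_m)$ is the function with value $0$ on $\emptyset$, value $i-m-1$ on $\{v_i\}$, and value $+\infty$ on larger sets. It chooses the first available element. A market is *many-to-one* if all workers have lists. Let $h$ be the function of [9, Example 3.3]:
$$h(X)=\begin{cases}-\sum_{i\in X}2^i&\text{if }X\subseteq\{1,2\}\text{ or }X=\{3\},\\+\infty&\text{for other }X\subseteq\{1,2,3\}.\end{cases}$$
It chooses $\{3\}$ if $3$ is available, and otherwise everything available. Lists and $h$ have unique optimal choices and satisfy both properties.

A *domain* is a pair $(\mathcal F,\mathcal W)$ of classes of functions, closed under renaming elements, such that both classes contain all lists and $h\in\mathcal F$. It is *stable* if every market with firms' functions in $\mathcal F$ and workers' functions in $\mathcal W$ has a stable matching. Maximality refers to componentwise inclusion.

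The following lemma is the hat guessing strategy for complete bipartite graphs. We include its short proof.

**Lemma 2.1 ([2])** *For nonempty finite sets $P$ and $Q$, there are $m,n$ and maps $\gamma_i:Q^n\to P$ $(i\le m)$ and $\eta_j:P^m\to Q$ $(j\le n)$ such that every $(y,w)\in P^m\times Q^n$ has $y^i=\gamma_i(w)$ for some $i$ or $w^j=\eta_j(y)$ for some $j$.*

**Proof.** Let $m=|Q|$ and let $\eta_1,\dots,\eta_n$ be all maps $P^m\to Q$. Given $w$, call $y$ a survivor if $\eta_j(y)\neq w^j$ for all $j$. There are fewer than $m$ survivors. Otherwise some $\eta_j$ maps the survivors onto $Q$, and so maps one of them to $w^j$. Enumerate the survivors, and let $\gamma_i(w)$ be the $i$-th component of the $i$-th survivor, or an arbitrary element if there is no such survivor. ■

**Theorem 2.1 ([7])** *A correspondence from a cube $[0,1]^n$ to itself with closed graph and nonempty contractible values has a fixed point.*

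An instance of Pure-Circuit consists of nodes, each of which is the output of exactly one of the constraints below. The task is to assign *true*, *false* or $\bot$ to every node so that all constraints hold.

- NOR has two inputs and one output. The output is true if both inputs are false, and false if some input is true.
- PURIFY has one input and two outputs. Some output differs from $\bot$, and both equal the input if the input differs from $\bot$.

**Theorem 2.2 ([5])** *Pure-Circuit is PPAD-complete.*

## 3. Two Maximal Domains

We begin with two functions which show that the two properties cannot be mixed on one side of a market.

**Example 3.1** Let $V=\{u_1,u_2,v_1,v_2\}$ and $\delta\in\{0,1\}$. Define $c_i^\delta(X)$ as $-10\,|X\cap\{u_1,u_2\}|$ plus the entry below. The four entries in a cell correspond to $X\cap\{v_1,v_2\}=\emptyset,\{v_1\},\{v_2\},\{v_1,v_2\}$.

| $X\cap\{u_1,u_2\}$ | $c_1^\delta$ | $c_2^\delta$ |
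|---|---|---|
| $\emptyset$ | $0,\,-\delta,\,-\delta,\,1$ | $0,\,-1,\,-1,\,-2$ |
| $\{u_1\}$ | $0,\,1,\,-1,\,1$ | $0,\,-1,\,-2,\,0$ |
| $\{u_2\}$ | $0,\,-1,\,1,\,1$ | $0,\,-2,\,-1,\,0$ |
| $\{u_1,u_2\}$ | $0,\,1,\,1,\,1$ | $0,\,-1,\,-1,\,\delta-1$ |

Write $c_i=c_i^1$ and $\bar c_i=c_i^0$. The functions $c_1,c_2$ have no nested ties. An available $u_j$ is always chosen. When both $v_1$ and $v_2$ are available, the available $u$'s determine the rejected $v$'s as follows, where each set is recorded by its indices.

| available $u$'s | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| $c_1$ | $\{1\}$ or $\{2\}$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
| $\bar c_1$ | any nonempty set | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
| $c_2$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1\}$ or $\{2\}$ |
| $\bar c_2$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | any proper subset |

This table shows that $c_1^\delta\notin\mathcal S^2$ and $c_2^\delta\notin\mathcal S^1$.

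An optimal set of $c_1^\delta$ contains at most one $v_j$. It can contain $v_j$ exactly when $v_j$ is available and $u_j$ is not. Hence $c_1^\delta$ satisfies (SC¹). An optimal set of $c_2^\delta$ omits at most one available element, which is some $v_j$. It can omit $v_j$ exactly when $u_j,v_1,v_2$ are available. Hence $c_2^\delta$ satisfies (SC²).

**Example 3.2** Take a firm with $c_1$, a firm with $c_2$ on primed edges, and four workers with lists $(v_1,u_1')$, $(v_2,u_2')$, $(v_1',u_2)$ and $(v_2',u_1)$. In a stable matching the first firm rejects at least one $v_j$. So the second firm rejects exactly one $v'_j$, and the first therefore rejects exactly one $v_j$. If it rejects $v_j$, the second rejects $v_j'$, which forces the first to reject $v_{3-j}$ instead. Thus no stable matching exists.

To treat arbitrary functions, we pass to networks. A *gate* $G$ with finite sets $I$ of inputs and $O$ of outputs assigns to each $A\subseteq I$ a possibly empty family $G(A)$ of subsets of $O$. Members of these subsets are called *on*. The *dual* gate is
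$$G^*(A)=\{O\setminus B\mid B\in G(I\setminus A)\}.$$
We call $G$ *ascending* if there are nonempty families $G'(A)\subseteq G(A)$ such that, whenever $A\subseteq A'$ and $B\in G'(A)$, some $B'\in G'(A')$ contains $B$. We call $G$ *descending* if $G^*$ is ascending.

A *network* consists of gates $G_1,\dots,G_n$ and inclusion-monotone maps $\varphi_i$ from tuples $y=(y_1,\dots,y_n)$ of output sets to input sets of $G_i$. A *solution* is a tuple with $y_i\in G_i(\varphi_i(y))$ for all $i$. Complementing all input and output sets gives the *dual network*. It consists of the dual gates and has the complementary solutions. If a gate arises from another by fixing some inputs on and ignoring some outputs, we may replace it by that other gate without affecting solvability.

A function $f$ defines the gates
$$G_f(A)=\{A\setminus X\mid X\in C_f(A)\},\qquad G_f^*(A)=\{A\cup X\mid X\in C_f(V\setminus A)\}.$$
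Comparing the definitions gives
$$G_f\text{ is ascending}\iff f\in\mathcal S^2,\qquad G_f\text{ is descending}\iff f\in\mathcal S^1.\tag{3.1}$$
The *gates of a domain* $(\mathcal F,\mathcal W)$ are the $G_f$ with $f\in\mathcal F$ and the $G_f^*$ with $f\in\mathcal W$.

**Lemma 3.1** *For every network of gates of a domain, there is a market over the domain that has a stable matching if and only if the network has a solution. Every stable matching yields a solution. Apart from one agent for each gate, the market uses only lists of length at most three and firms with $h$. The construction is polynomial when the $\varphi_i$ are given by monotone circuits.*

**Proof.** Write the $\varphi_i$ as acyclic monotone circuits. Their components are realized by single-valued gates $G_f$:

- For the list $(1,2)$, output 2 is the AND of the inputs, and output 1 is always off.
- For the list $(1,2,3)$ with input 3 fixed on, output 3 is the OR of inputs 1 and 2.
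- For $h$ with inputs 1 and 2 fixed on, outputs 1 and 2 are copies of input 3.

We may therefore assume that each input is fixed on or is joined by a wire to one output, and that each output lies on at most one wire. By inserting AND gates, we may also assume that no wire joins a gate to itself.

For each gate and each element $v$ of its ground set $V$, introduce edges $v$, $i_v$ and $o_v$. Then add the following agents.

- For a gate $G_f$, add a firm $k$ with function $f$. For each $v$, add a worker with list $(p_v,v,q_v)$ and two firms with lists $(i_v,p_v)$ and $(q_v,o_v)$, where $p_v,q_v$ are new edges.
- For a gate $G_f^*$, add a worker $k$ with function $f$. For each $v$, add a firm with list $(i_v,v,o_v)$.
- Add a worker with list $(o,i)$ for each wire from $o$ to $i$, a worker with list $(i)$ for each fixed input, and a worker with list $(o)$ for each unused output.

Let $X$ be stable. An agent with a list offers exactly those edges that no signed edge precedes in its list, and it signs the first edge offered to it. Declare input $v$ on if $i_v$ is offered to its firm, and output $v$ on if $o_v\notin X$. These values respect the wires and the fixed inputs. All edges $o_v$ and $p_v$ are offered to their firms. Let $A$ be the input set of a gate.

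For a gate $G_f$, we have $p_v\in X$ if and only if $v\notin A$. Hence $Z_k(X)=A$. The edge $q_v$ is offered to its firm if and only if $v\in A\setminus X_k$, and this is equivalent to $o_v\notin X$. So the output is $A\setminus X_k\in G_f(A)$.

For a gate $G_f^*$, we have $i_v\in X$ if and only if $v\in A$. Hence $Z_k(X)=V\setminus A$, and the output is $A\cup X_k\in G_f^*(A)$. Thus $X$ yields a solution.

Conversely, a solution specifies $A$ and $X_k$ for each gate. Sign $X_k$, the edges $i_v$ with $v\in A$, and the edges $o_v$ whose output is off. For a gate $G_f$, also sign $p_v$ for $v\notin A$ and $q_v$ for $v\in A\setminus X_k$. Every added agent with a list signs at most one edge. Give it the final segment of its list starting at that edge, or the empty set if it signs none. Give $k$ the set $A$ if it is a firm and $V\setminus A$ if it is a worker. Every unsigned edge either belongs to the set given to $k$ or follows a signed edge in one of the lists. So these sets support the matching. ■

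**Lemma 3.2** *Every market defines a network of gates of its agents whose solutions yield supported matchings. Moreover, $(\mathcal S^1,\mathcal S^2)$ and $(\mathcal S^2,\mathcal S^1)$ are stable domains.*

**Proof.** Use $G_{f_k}$ for each firm $k$ and $G^*_{f_l}$ for each worker $l$. Feed the output of each agent at an edge to the input of the other end. In a solution, let $R$ and $A$ be the sets of edges that are on at the firms' and the workers' outputs, respectively. Then $R\subseteq A$. The matching $A\setminus R$ is supported by the sets $A\cap E_k$ for firms and $E_l\setminus R$ for workers.

For $(\mathcal S^2,\mathcal S^1)$, all gates are ascending by (3.1). Start with $y_i^0\in G_i'(\emptyset)$, and successively choose $y_i^{t+1}\in G_i'(\varphi_i(y^t))$ containing $y_i^t$. This is possible because the inputs increase. The sequence stabilizes at a solution. For $(\mathcal S^1,\mathcal S^2)$, apply the same argument to the dual network. ■

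**Lemma 3.3** *If a domain is not stable, then deciding the existence of a stable matching is NP-complete for markets over some finite set of its functions, up to renaming.*

**Proof.** By Lemma 3.2, some network $N$ of gates of the domain has no solution. We reduce from satisfiability of formulas in which each clause has only positive or only negative literals, which is NP-complete [11].

For each variable take an identity gate (an AND with one input fixed on) whose input is its own output. For each clause take a copy of $N$. If a positive clause is satisfied, override all inputs of its copy to be on. If a negative clause is satisfied, override them to be off. Both modifications are monotone.

The gates of a domain have nonempty values, so a copy is solvable exactly when its clause is satisfied. Lemma 3.1 completes the reduction. Membership in NP is clear. ■

The next lemma allows induction on the number of inputs.

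**Lemma 3.4** *Suppose that $G$ is not ascending and $B\in G(\emptyset)$. Then there is a nonempty $A_B\subseteq I$ such that the gate*
$$G_B(A)=\{B'\in G(A_B\cup A)\mid B'\supseteq B\}\qquad(A\subseteq I\setminus A_B)$$
*is not ascending.*

**Proof.** Suppose instead that every nonempty choice $J$ of $A_B$ gives an ascending gate, with witness $G'_J$. Put $G'(\emptyset)=\{B\}$ and
$$G'(A)=\bigcup_{\emptyset\ne J\subseteq A}G'_J(A\setminus J)\qquad(A\ne\emptyset).$$
Every set in these families contains $B$, and each $G'_J$ has the required extension property. Hence $G'$ shows that $G$ is ascending, a contradiction. ■

The *arbiter* is the gate on $\{1,2\}$ given by the row of $c_2$ in Example 3.1. Its dual is given by the row of $c_1$.

**Lemma 3.5** *If $G$ is not ascending, then some network consisting of one copy of $G$ and arbiters has no solution.*

**Proof.** We use induction on $|I|$. If $G(\emptyset)$ is empty, give $G$ the constant input $\emptyset$. Otherwise let $G(\emptyset)=\{B_1,\dots,B_q\}$. By Lemma 3.4 and induction, there is an unsolvable network $N_j$ for each $G_{B_j}$. Let $\psi_j$ be the input map of $G_{B_j}$ in $N_j$.

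Take one copy of $G$, with output $y$. Take disjoint copies of the arbiters of all $N_j$, wired as in $N_j$ with $y$ in place of the output of $G_{B_j}$. Say that $j$ is *requested* if $y\supseteq B_j$.

Add arbiters $\alpha_1,\dots,\alpha_{q-1}$. The first input of $\alpha_j$ is request $j$, and the second is the OR of the later requests. Say that $j$ is *granted* if it is requested, the second outputs of $\alpha_1,\dots,\alpha_{j-1}$ are on, and, when $j<q$, the first output of $\alpha_j$ is on. In a solution, exactly one index is granted whenever some index is requested. Let the input of $G$ be the union of $A_{B_j}\cup\psi_j$ over the granted $j$. All these maps are monotone.

Suppose that a solution exists. If nothing is requested, then $y\in G(\emptyset)$, so $y$ equals some $B_j$ and $j$ is requested, a contradiction. Hence exactly one $j$ is granted. Then $y\in G_{B_j}(\psi_j)$, and we obtain a solution of $N_j$, again a contradiction. ■

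We now replace the arbiter by an arbitrary gate that is not descending. This is the only place where antichains are needed.

**Lemma 3.6** *Let $G$ and $H$ be gates whose values are antichains. If $G$ is not ascending and $H$ is not descending, then some network of copies of $G$ and $H$ has no solution.*

**Proof.** We use induction on the total number of inputs of $G$ and $H$. If $G(\emptyset)$ or $H^*(\emptyset)$ is empty, one gate with a constant input suffices. Assume that both are nonempty.

*Step 1.* We construct a finite nonempty antichain $P$ and a *block* of copies of $G$ and $H$. The wiring of the block depends monotonically on an external set $S\subseteq P$. A designated tuple $y$ of its outputs will satisfy, in every solution,
$$|S|\le1\ \Longrightarrow\ y\in P\setminus S.\tag{3.2}$$

For each $B\in G(\emptyset)$, Lemma 3.4 and induction give an unsolvable network $N_B$ of copies of $G_B$ and $H$. Choose $\kappa\ge1$ so that each $N_B$ has at most $\kappa$ copies of $G_B$. Put
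$$\ell=\kappa\,|G(\emptyset)|,\qquad P=G(\emptyset)^\ell.$$
Then $P$ is an antichain under componentwise inclusion. Take $\ell$ copies of $G$, with outputs $y=(y_1,\dots,y_\ell)$.

Each $p\in P$ has some entry $B=B(p)$ occurring at least $\kappa$ times. Assign the copies of $G_B$ in $N_B$ to distinct positions $i$ with $p_i=B$. For each $p$, add private copies of the $H$-gates of $N_B$. Wire them as in $N_B$, reading $y_i$ for the gate assigned to position $i$. Let $\psi_i^p$ be the input that $N_B$ prescribes for that gate.

Call $p$ *active* if $p\in S$ and $p\le y$. The input of the $i$-th copy of $G$ is the union of $A_{B(p)}\cup\psi_i^p$ over all active $p$ that use position $i$. This is monotone in $S$ and in all outputs.

Consider a solution with $|S|\le1$. If $p$ is active, it is the only active element. Then $y_i\in G_{B(p)}(\psi_i^p)$ at every position used by $p$. Together with the private gates of $p$, this solves $N_{B(p)}$, which is impossible. So no element is active, and all $\ell$ inputs are empty. Hence $y\in P$. Since $y$ is not active, $y\notin S$. This proves (3.2).

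*Step 2.* The pair $(H^*,G^*)$ satisfies the same hypotheses and has the same total number of inputs. Apply Step 1 to it and dualize, complementing the external set as well. We obtain a nonempty antichain $Q$ and a block of copies of $G$ and $H$ whose wiring depends monotonically on a set $T\subseteq Q$. Its designated output $w$ satisfies
$$|Q\setminus T|\le1\ \Longrightarrow\ w\in T.\tag{3.3}$$

*Step 3.* Apply Lemma 2.1 to $P$ and $Q$. Take $m$ blocks of the first kind, with outputs $\mathbf y=(y^1,\dots,y^m)$, and $n$ blocks of the second kind, with outputs $\mathbf w=(w^1,\dots,w^n)$. Define their external sets by
$$T_j=Q\setminus\{\eta_j(\mathbf y')\mid \mathbf y'\in P^m,\ \mathbf y'\ge \mathbf y\},$$
$$S_i=\begin{cases}\{\gamma_i(\mathbf w')\mid \mathbf w'\in Q^n,\ \mathbf w'\le \mathbf w\}&\text{if }|Q\setminus T_j|\le1\text{ for all }j,\\ \emptyset&\text{otherwise.}\end{cases}$$
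Both are monotone in $(\mathbf y,\mathbf w)$, so this is a network. Since $P^m$ is an antichain,
$$\mathbf y\in P^m\ \Longrightarrow\ T_j=Q\setminus\{\eta_j(\mathbf y)\}\quad\text{for all }j.\tag{3.4}$$

Suppose that a solution exists. If some $|Q\setminus T_j|\ge2$, then all $S_i$ are empty. So $\mathbf y\in P^m$ by (3.2), contradicting (3.4).

Hence $|Q\setminus T_j|\le1$ for all $j$, and $\mathbf w\in Q^n$ by (3.3). As $Q^n$ is an antichain, $S_i=\{\gamma_i(\mathbf w)\}$. By (3.2), we have $\mathbf y\in P^m$ and $y^i\ne\gamma_i(\mathbf w)$ for all $i$. By (3.3) and (3.4), we have $w^j\ne\eta_j(\mathbf y)$ for all $j$. This contradicts Lemma 2.1. ■

These lemmas give the two main theorems. The first places no restriction on ties.

**Theorem 3.1** *For $i\in\{1,2\}$ and any function $f$, the following conditions are equivalent:*

*(a) $f\in\mathcal S^i$,*

*(b) every many-to-one market in which one firm has $f$, and each other firm has a list, $h$ or $c_i$, has a stable matching.*

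*Moreover, $(\mathcal S^1,\mathcal S^2)$ and $(\mathcal S^2,\mathcal S^1)$ are maximal stable domains.*

**Proof.** Lemma 3.2 shows that (a) implies (b) and that both domains are stable.

Let $i=2$. The gate of a firm outside $\mathcal S^2$, or of a worker outside $\mathcal S^1$, is not ascending by (3.1). Lemma 3.5 combines it with arbiters into an unsolvable network. The arbiters are realized by $G_{c_2}$, and Lemma 3.1 gives a market without a stable matching. In the case of a firm, this market is many-to-one. This proves that (b) implies (a) and that $(\mathcal S^2,\mathcal S^1)$ is maximal.

For $i=1$, apply Lemma 3.5 to the dual gate and dualize the network. The dual arbiters are realized by $G_{c_1}$. ■

**Theorem 3.2** *For any domain $(\mathcal F,\mathcal W)$ whose functions have no nested ties, the following conditions are equivalent:*

*(a) $(\mathcal F,\mathcal W)$ is stable,*

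*(b) either $\mathcal F\subseteq\mathcal S^1$ and $\mathcal W\subseteq\mathcal S^2$, or $\mathcal F\subseteq\mathcal S^2$ and $\mathcal W\subseteq\mathcal S^1$.*

*If they fail, deciding whether a market over the domain has a stable matching is NP-hard.*

**Proof.** Lemma 3.2 shows that (b) implies (a). If (b) fails, then by (3.1) the domain has a gate that is not ascending and a gate, possibly the same one, that is not descending. Their values are antichains. Lemmas 3.6 and 3.1 give a market without a stable matching, and Lemma 3.3 gives the hardness. ■

In particular, consider a class of firms' functions without nested ties that contains the lists and $h$. It guarantees stability in many-to-one markets exactly when it lies in $\mathcal S^1$ or in $\mathcal S^2$. Also, giving $c_i$ to both sides shows that neither property guarantees stability when it is imposed on all agents of a many-to-many market.

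## 4. Nested Ties

If $c_1,c_2$ are replaced by $\bar c_1,\bar c_2$ in Example 3.2, a stable matching appears, in which the second firm hires all four workers. We show that these two functions are compatible in every market, although neither $\mathcal S^1$ nor $\mathcal S^2$ contains both.

Let $D$ be a selection, and regard $s\in[0,1]^V$ as a vector of arrival times. Let $\Sigma_D(s)$ be the set of departure times $r\in[0,1]^V$ such that $r\ge s$ and
$$\{v\mid s(v)<t<r(v)\}\in D(\{v\mid s(v)<t\})$$
for every $t\in(0,1)$ that is not a component of $s$ or $r$. We say that $v$ is *held* during $(s(v),r(v))$. The correspondence $\Sigma_D$ has closed graph, because for such $t$ both sets above are locally constant in $(s,r)$.

Let $\mathcal S^0$ be the class of functions having a selection $D$ for which every $\Sigma_D(s)$ is nonempty and contractible.

**Lemma 4.1** *The class $\mathcal S^0$ contains all lists, $h$, all M$^\natural$-convex functions, $\bar c_1$ and $\bar c_2$.*

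**Proof.** Suppose that $D$ is single-valued and satisfies (SC¹). The times at which $v$ is chosen then form an interval, possibly empty, starting at $s(v)$. So $\Sigma_D(s)$ is one point. This covers lists and $h$. It also covers an M$^\natural$-convex $f$, because a small generic linear perturbation of $f$ gives a single-valued selection, and this selection satisfies (SC¹) by [10] (see [9, Lemma 3.2]).

For $\bar c_1$ and $\bar c_2$, let $D$ consist of all optimal choices. Then $r(u_1)=r(u_2)=1$. By symmetry assume $s(u_1)\le s(u_2)$.

For $\bar c_1$ there are three conditions:

- $v_1$ and $v_2$ are never held simultaneously;
- $v_j$ is not held after $s(u_j)$;
- between $s(u_1)$ and $s(u_2)$, the element $v_2$ is held if it has arrived.

If $s(u_1)=s(u_2)$, shortening the holding intervals preserves these conditions. So $\Sigma_D(s)$ is star-shaped about the point with $r(v_j)=s(v_j)$ for both $j$. Otherwise $r(v_2)=\max\{s(v_2),s(u_2)\}$ is forced, and $r(v_1)$ ranges over a segment starting at $s(v_1)$.

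For $\bar c_2$, put $\mu=\max\{s(v_1),s(v_2),s(u_1)\}$. Before $\mu$, every element that has arrived is held. After $\mu$, at least one $v_j$ is held. Thus $r(v_1),r(v_2)\ge\mu$ and $\max\{r(v_1),r(v_2)\}=1$. If $\mu\ge s(u_2)$, there is no further condition, and $\Sigma_D(s)$ is a union of two segments with a common end. Otherwise it is the single point with $r(v_1)=\mu$ and $r(v_2)=1$. ■

**Lemma 4.2** *The domain $(\mathcal S^0,\mathcal S^0)$ is stable.*

**Proof.** Fix a witnessing selection for each agent $k$, with correspondence $\Sigma_k$. Write $s_k$ and $r_k$ for restrictions to $E_k$. Map $(s,r)\in[0,1]^E\times[0,1]^E$ to the set of $(s',r')$ satisfying
$$r'_k\in\Sigma_k(s_k)\ \text{ for every firm }k,\qquad \mathbf 1-s'_l\in\Sigma_l(\mathbf 1-r_l)\ \text{ for every worker }l.$$
The graph is closed, and the values are products of nonempty contractible sets. By Theorem 2.1 there is a fixed point $(s,r)$.

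Choose $t\in(0,1)$ different from all its components, and put $X=\{e\mid s(e)<t<r(e)\}$. For a firm $k$, the set $X_k$ is optimal in $\{e\in E_k\mid s(e)<t\}$. For a worker $l$, the condition at time $1-t$ says that $X_l$ is optimal in $\{e\in E_l\mid r(e)>t\}$. These sets cover $E$ because $s\le r$. Hence $X$ is supported. ■

The proof of the next lemma uses a two-bit encoding that is purified by breaking ties. Csáji [4] uses a similar device for stable matchings in hypergraphs.

**Lemma 4.3** *Finding a stable matching is PPAD-hard in many-to-one markets whose firms have lists, $h$, $\bar c_1$ or $\bar c_2$.*

**Proof.** We reduce from Pure-Circuit. Represent each node by two identity gates, and hence by a subset of $\{1,2\}$. Read $\{1\}$ as true, $\{2\}$ as false, and the other two subsets as $\bot$.

For NOR, let the output contain $1$ exactly when both inputs contain $2$. Let it contain $2$ exactly when some input contains $1$. This is monotone and satisfies the constraint.

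For PURIFY with input $z$, pass $z$ through the two-bit gate of $\bar c_2$ in Example 3.1 to obtain $x$. Pass $x$ through that of $\bar c_1$ to obtain $y$. Let the outputs be
$$(x\cap\{1\})\cup(y\cap\{2\})\qquad\text{and}\qquad(y\cap\{1\})\cup(x\cap\{2\}).$$
We always have $x\neq\{1,2\}$ and $y\ne\emptyset$. If $x$ is a singleton, then $y=x$ and both outputs equal $x$. In particular, both outputs equal $z$ when $z$ is a singleton. If $x=\emptyset$, the outputs are $y\cap\{2\}$ and $y\cap\{1\}$, and at least one of them is a singleton.

Thus every solution of the network solves the instance. Lemma 3.1 and Theorem 2.2 finish the proof. ■

**Theorem 4.1** *The stable domain $(\mathcal S^0,\mathcal S^0)$ is contained in a maximal stable domain different from $(\mathcal S^1,\mathcal S^2)$ and $(\mathcal S^2,\mathcal S^1)$. Finding a stable matching in $(\mathcal S^0,\mathcal S^0)$ is PPAD-hard, even in many-to-one markets where every agent has at most four edges.*

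**Proof.** A market uses finitely many functions, so the union of a chain of stable domains is stable. By Lemma 4.2 and Zorn's lemma, $(\mathcal S^0,\mathcal S^0)$ lies in a maximal stable domain. By Lemma 4.1, its class of firms' functions contains both $\bar c_1\notin\mathcal S^2$ and $\bar c_2\notin\mathcal S^1$. The hardness and the degree bound follow from the constructions in Lemmas 4.3 and 3.1. ■

Hence the assumption on ties in Theorem 3.2 cannot be dropped. We have not classified the maximal domains with nested ties, and we do not know whether their number is finite.
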